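# Multilevel Inexact Jacobian Preconditioners: Almost Linear Time for Jacobians with Fast Tableaux

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the augmented systems of interior point methods with an $m\times n$ Jacobian and an arbitrary positive diagonal leading block. We assume that a simplex tableau of the Jacobian lies in a family closed under pivoting and taking submatrices, in which these operations and matrix-vector products cost $w$ operations per row and column. The system can then be solved to relative accuracy $\varepsilon$ with two basis solves and $wn^{1+o(1)}\log(1/\varepsilon)$ expected operations in exact arithmetic. The bound depends neither on the scaling nor on the conditioning of the Jacobian. The preconditioner recursively drops rows and columns of a tableau whose basis is drawn by approximate volume sampling, within the same bound. As a consequence, weighted polynomial least squares on $n$ arbitrary distinct points of the complex plane, of any degree below $n$, takes $n^{1+o(1)}\log(1/\varepsilon)$ expected arithmetic operations.

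**Keywords:** interior-point methods, constraint preconditioners, approximate Jacobian, volume sampling, polynomial least squares.

## 1 Introduction

Interior point methods spend most of their time on systems of the form

$$\begin{bmatrix}Q+D&A^*\\ A&0\end{bmatrix}\begin{bmatrix}x\\ y\end{bmatrix}=\begin{bmatrix}f\\ g\end{bmatrix}. \tag{1}$$

The Jacobian $A$ is a real or complex $m\times n$ matrix of rank $m$, and $Q$ is positive semidefinite. The positive diagonal matrix $D=\Theta^{-1}$ changes at every iteration, and its entries spread without bound. The basic case is $Q=0$. It covers linear and separable quadratic programming, and also the application of a constraint preconditioner with diagonal leading block.

Bergamaschi, Gondzio, Venturin and Zilli [5] make this case cheaper by dropping entries of $A$. Bergamaschi, Venturin and Zilli [6] let the dropping depend on $D$, and bound the preconditioned eigenvalues in terms of the norm of the dropped part. This leaves open when dropping can give both cheap iterations and few iterations, uniformly in $D$.

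For networks the answer is known. Nearly linear solvers are built from spanning trees and graph elimination [14, 22], and they extend to generalized networks with a logarithmic dependence on conditioning [11]. For general $A$ one can precondition with a basis [16, 19]. One can also keep $m+O(m/k)$ rescaled columns at the price of a condition number $O(k^2)$ [13], but the resulting system still has $m$ rows. Dereziński and Sidford [12] reduce both dimensions by alternating primal and dual sketches. Their bounds are quadratic and aimed at dense matrices.

We show that almost linear cost requires no graph structure. It suffices that the linear algebra of the simplex method be fast.

A *basis* is a set $B$ of column indices with $A_B$ nonsingular. If $N$ is its complement, the *tableau* is $A_B^{-1}A_N$, with rows indexed by $B$ and columns by $N$. Any matrix $T$ is a tableau of $[I\ \ T]$, whose bases we call the bases of $T$. To *pivot* is to pass to the tableau of any other prescribed basis. The *size* of a matrix is its number of rows plus its number of columns.

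**Definition.** A family $\mathcal F$ of matrices, each held in some stored form, has *cost* $w\ge1$ if it is closed under pivoting and taking submatrices, and each of the following takes at most $ws$ operations on a member $T$ of size $s\le n$:

1. multiplying a vector by $T$ or $T^*$;
2. computing the stored form of a submatrix;
3. computing the stored form after a pivot.

The number $w$ may depend on $n$. We count exact arithmetic operations, comparisons, square roots and draws of uniform random numbers. We write $\|u\|_M^2=u^*Mu$, and $\Phi$ stands for a factor $\exp\big(O(\sqrt{\log n\log\log n})\big)=n^{o(1)}$.

**Theorem 1.** Let the tableau of $A$ for a basis $B_0$ be given as a member of a family of cost $w$. Let $Q=0$, let $D$ be any positive diagonal matrix, and let $(x^\star,y^\star)$ solve (1). For $0<\varepsilon\le1/2$, a randomized algorithm returns $(x,y)$ with

$$Ax=g,\qquad \|x-x^\star\|_D^2+\|A^*(y-y^\star)\|_\Theta^2\le\varepsilon^2\|A^*y^\star\|_\Theta^2 .$$

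It uses one solve with $A_{B_0}$, one with $A_{B_0}^*$, and $wn\Phi\log(1/\varepsilon)$ further operations in expectation.

The algorithm needs a good basis, which the next result supplies.

**Theorem 2.** Under the same hypothesis on $A$, for any positive diagonal $\Theta$ and any fixed $c$, one can draw in $wn\Phi$ operations a basis whose law is within total variation distance $n^{-c}$ of

$$\pi(B)=\frac{|\det A_B|^2\det\Theta_B}{\det(A\Theta A^*)} .$$

Some hypothesis on tableaux is unavoidable. Take $Q=0$, $\Theta_B=I$, $\Theta_N=\delta I$, $f_B=0$, $f_N=u/\delta$ and $g=0$. Then $x_B^\star\to-A_B^{-1}A_Nu$ as $\delta\to0$. A solver that is uniform in $D$ therefore multiplies by every tableau in the limit.

Our main application is to Vandermonde Jacobians. For nodes on the real line or the unit circle, $A\Theta A^*$ is Hankel or Toeplitz and superfast solvers apply [17]. For general complex nodes this structure is lost. Arnoldi orthogonalization costs $O(nm^2)$ [8], sketching leaves a term polynomial in $m$ [20], and conjugate gradients need up to $m$ fast products. We know of no earlier subquadratic bound when $m$ is proportional to $n$. Theorem 1 gives an almost linear one.

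Section 2 bounds the singular values of a random tableau. Section 3 builds the preconditioner, and Section 4 computes the basis and proves both theorems. Section 5 treats applications, including nonzero $Q$. Conclusions are drawn in Section 6.

## 2 Spectral Analysis

Put $G(X)=I+XX^*$, and let $\sigma_1(X)\ge\sigma_2(X)\ge\dots$ be the singular values. The *volume distribution* of a matrix $V$ of full row rank gives the basis $B$ probability $|\det V_B|^2/\det VV^*$. We write $\pi_T$ for the volume distribution of $[I\ \ T]$. Pivoting does not change it.

The tableaux of $A\Theta^{1/2}$ are the matrices

$$T=\Theta_B^{-1/2}A_B^{-1}A_N\Theta_N^{1/2}, \tag{2}$$

and for these $\pi_T$ is the law in Theorem 2. Formula (2) also shows that diagonal scalings can be carried through a pivot. Increasing $w$ by a constant factor, we may thus assume that $\mathcal F$ is closed under positive scalings of rows and columns.

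**Theorem 3.** Let $T$ be any matrix of size $s$. Draw $B$ from $\pi_T$, and let $T'$ be its tableau. For $K\ge3$, with probability at least $1-4/K^2$,

$$\sigma_j(T')\le Ks/j\qquad\text{for all } j.$$

**Proof.** For $z>0$ the Cauchy–Binet formula gives

$$\det G(zT')=\sum_{B'}z^{|B\triangle B'|}\,\frac{\pi_T(B')}{\pi_T(B)} .$$

Multiply by $\pi_T(B)$ and sum over $B$. For fixed $B'$ the sets $B\triangle B'$ are distinct, so

$$\mathbb E\det G(zT')\le(1+z)^s\le e^{zs}.$$

Take $z=j/s$. If $\sigma_j(T')>Ks/j$, the determinant exceeds $(1+K^2)^j$. By Markov's inequality this has probability at most $(e/(1+K^2))^j$. The sum over $j\ge1$ is $e/(1+K^2-e)\le4/K^2$. ∎

Related averages appear in subset selection [4]. We call a matrix *$s$-bounded* if its size is at most $s$ and $\sigma_j\le s/j$ for all $j$. Thus $T'$ is $5s$-bounded with probability at least $0.84$.

### 2.1 Conventions and known results

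We may assume that $n$ exceeds any fixed constant. Set

$$\ell=\lceil\log_2n\rceil,\qquad k=\big\lceil\exp\sqrt{\ln n\ln\ln n}\,\big\rceil .$$

The abbreviation w.h.p. means with probability at least $1-n^{-c}$, where the constant $c$ can be made as large as needed by enlarging other constants. Our algorithms take polynomially many random steps, with an exponent independent of $c$, so union bounds preserve this meaning. A routine is stopped if it exceeds its operation bound or divides by zero. A stopped sampler returns its input basis, and a stopped estimator returns zeros.

We write $M\approx_aM'$ for $M'/a\preceq M\preceq aM'$. Let $\lambda=O(\ell)$ be a sufficiently large integer multiple of $\ell$. We use five known facts.

**(F1)** [23] Let $M$ be a sum of independent positive semidefinite random matrices of order at most $n$, with mean $G\succ0$. If every summand is at most $G/\lambda$, then $M\approx_2G$ w.h.p. Deterministic summands need no bound, since they can be split.

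**(F2)** [1] Multiplying a matrix with at most $n$ rows by $O(\ell)$ random sign vectors gives all its squared row norms within a factor 2, w.h.p.

**(F3)** (Chebyshev iteration) Let $aG^{-1}\preceq Z\preceq bG^{-1}$ with $a>0$. Then $O(\sqrt{b/a}\,\log(2/\delta))$ products with $Z$ and $G$ apply a Hermitian matrix $Z'$ with $(1-\delta)G^{-1}\preceq Z'\preceq(1+\delta)G^{-1}$.

**(F4)** [15, 18] Let $S$ have a volume distribution, and let $0<\Pr(e\in S)<1$. The laws of $S$ given $e\in S$ and given $e\notin S$ can be coupled so that the two sets differ by one exchange.

**(F5)** [10] Let $\pi$ be a volume distribution on $p$-sets, and let $\nu$ be a law on its support. Deleting $t$ uniformly chosen elements from the random sets multiplies the relative entropy $\mathrm{KL}(\nu\|\pi)$ by at most $1-t/p$. The result in [10] covers all homogeneous strongly log-concave laws. Volume distributions are among them, being strongly Rayleigh [7].

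## 3 Dropping rows and columns of the Jacobian

A *preconditioner for $X$* is a procedure applying a Hermitian matrix $Z\approx_2G(X)^{-1}$. With $x_j$ the columns of $X$, put

$$d(X)=\sum_jx_j^*G(X)^{-1}x_j=\sum_j\frac{\sigma_j(X)^2}{1+\sigma_j(X)^2}.$$

This quantity is at most the rank of $X$, and deleting columns does not increase it.

Fix $d\ge\max\{1,d(X)\}$ and a large constant $C_0$. A *sample* of $X$ is a matrix $Y$ made of at most $C_0d\ell^2$ positively rescaled columns of $X$, with $G(Y)\preceq2G(X)$. An *estimator* is a routine which, given any sample $Y$, returns all the numbers $x_j^*G(Y)^{-1}x_j$ within a factor 8, w.h.p.

As in [21], a preconditioner $Z$ for $Y$ provides such estimates. Indeed $ZG(Y)Z\approx_4G(Y)^{-1}$, so it suffices to apply (F2) to

$$X^*Z\,[I\ \ Y]. \tag{3}$$

The next lemma is the repeated halving method of [9], in the form we need.

**Lemma 1.** Let $X$ have size $s\le n$. With $O(\ell^2)$ calls to an estimator and $O(s\ell^2)$ other operations, one obtains w.h.p. a sample $Y$ with $G(Y)\approx_2G(X)$.

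**Proof.** Let $X_0=X$. Form $X_{i+1}$ by keeping each column of $X_i$ independently with probability $1/2$, for $i<L=\ell+3$. Define

$$\delta_i=\sum_{x_j\text{ in }X_i}\min\{1,\ x_j^*G(X_{i+1})^{-1}x_j\}.$$

We claim that $\mathbb E\delta_i\le3d$. Condition on $X_i$, and let $a_j=x_j^*G(X')^{-1}x_j$, where $X'$ is $X_{i+1}$ without column $j$. The number $a_j$ is independent of whether $j$ is kept. If it is kept, its term equals $a_j/(1+a_j)$, and these terms add up to $d(X_{i+1})\le d$. Otherwise its term is at most $2a_j/(1+a_j)$. The two cases are equally likely, which proves the claim.

With probability at least $3/4$, therefore, $X_L$ has no columns and $\sum_i\delta_i\le24dL$.

Let $Y_L$ have no columns. Suppose that we have a sample $Y_{i+1}$ with $G(Y_{i+1})\approx_2G(X_{i+1})$. The estimator returns numbers $e_j$ within a factor 16 of $x_j^*G(X_{i+1})^{-1}x_j$. In particular $x_jx_j^*\preceq16e_jG(X_i)$. Form $Y_i$ by keeping column $j$ of $X_i$ with probability $p_j=\min\{1,16\lambda e_j\}$ and dividing it by $\sqrt{p_j}$. By (F1), $G(Y_i)\approx_2G(X_i)$ w.h.p.

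Moreover $\sum_jp_j\le256\lambda\delta_i$. On the event above, every $Y_i$ thus has $O(d\ell^2)$ columns w.h.p. We restart if $X_L$ has a column or if the column limit is exceeded. W.h.p. one of $O(\ell)$ attempts reaches $Y=Y_0$. ∎

Dropping columns leaves the number of rows unchanged. To drop rows as well, we pass to the adjoint by the Woodbury identity, as in [12].

**Lemma 2.** Let $\|Y\|\le n^{O(1)}$ and $Z\approx_4G(Y^*)^{-1}$. Then $O(\ell)$ products with $Z$, $Y$ and $Y^*$ apply a preconditioner for $Y$.

**Proof.** We have $G(Y)^{-1}=I-YG(Y^*)^{-1}Y^*$. Replace the inner inverse by the matrix $Z'$ of (F3), with $\delta=n^{-O(1)}$ chosen so that $\delta\le1/(2+2\|Y\|^2)$. Since $YG(Y^*)^{-1}Y^*\preceq I$, the error lies between $-\delta I$ and $\delta I$. Finally $\delta I\preceq\frac12G(Y)^{-1}$. ∎

**Theorem 4.** Let $T$ be $s$-bounded with $s\le5n$, and let $T$ or $T^*$ be a member of $\mathcal F$ of size at most $n$. W.h.p. a preconditioner for $T$ can be built in $ws\Phi$ operations, and each application costs $ws\Phi$ operations.

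**Proof.** If $s\le k$, form $T$ explicitly and invert $G(T)$, at cost $O(wsk^2)$.

Otherwise we scale down the nonbasic columns, as is done for off-tree edges in [14]. For $X=T/k$ we have

$$G(X)\preceq G(T)\preceq k^2G(X),\qquad d(X)\le\sum_{j\ge1}\frac{(s/k)^2}{j^2+(s/k)^2}\le\frac{2s}k. \tag{4}$$

Take $d=2s/k$ in defining samples of $X$. Such a sample $Y$ has at most $d'=2C_0s\ell^2/k$ columns, so $d(Y^*)\le d'$. Use $d'$ in defining samples of $Y^*$. Such a sample $W$ has size $O(s\ell^4/k)$, and

$$1+\sigma_j(W)^2\le2\big(1+\sigma_j(Y)^2\big)\le4\big(1+\sigma_j(X)^2\big).$$

Hence $j\sigma_j(W)\le2j+2s/k$, and $W$ is $s'$-bounded with

$$s'=O(s\ell^4/k)\le s/\sqrt k .$$

Since $W^*$ is a rescaled submatrix of $T$, the construction can be called recursively on $W$. It has three steps.

1. Let $Y$ be any sample of $X$. Recursive calls and (3) give an estimator for $Y^*$. Lemma 1 then yields $W$ with $G(W)\approx_2G(Y^*)$. One more recursive call and Lemma 2 give a preconditioner for $Y$.

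2. Step 1 and (3) give an estimator for $X$. Lemma 1 yields $Y$ with $G(Y)\approx_2G(X)$. Applying step 1 to this $Y$ gives $Z\approx_4G(X)^{-1}$.

3. By (4) and (F3), $O(k)$ Chebyshev steps turn $Z$ into a preconditioner for $T$.

The application cost $a(s)$ and the construction cost $b(s)$ satisfy

$$a(s)\le O(k\ell)\big(ws+a(s')\big),\qquad b(s)\le O(\ell^4)\,b(s')+O(\ell^5)\big(ws+a(s')\big).$$

Put $\phi(s)=(a(s)+b(s))/(ws)$. The factor $k$ in the number of steps cancels the factor $1/k$ in $s'/s$, and we obtain

$$\phi(s)\le O(\ell^5)\big(k+\phi(s')\big).$$

The recursion has depth $h=O(\ln n/\ln k)$. Therefore $\phi(s)\le k^2\ell^{O(h)}=\Phi$. ∎

## 4 Selective computing of the basis

The basis is drawn by a second recursion, again on rescaled submatrices of tableaux.

### 4.1 Tableaux with few rows

The Markov chain in the next proof is a variant of that of Anari, Liu and Vuong [3]. We analyze it by a direct coupling, which needs no assumption on the starting state.

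**Lemma 3.** Let $X\in\mathcal F$ have $t\ge1$ rows and size $s\le n$. One can draw from $\pi_X$, up to total variation distance $n^{-c}$, using $ws\Phi$ operations and $O(\ell^3)$ exact draws from laws $\pi_Y$, where $Y\in\mathcal F$ has size $O(t\ell^2)$.

**Proof.** Let $V=[I\ \ X]$, with columns $v_i$, and let $\tau_i=v_i^*(VV^*)^{-1}v_i$. Then $\tau_i\le1$ and $\sum_i\tau_i=t$.

*Estimating the $\tau_i$.* We construct an estimator for $X$, with $d=t$. Given a sample $Y$, draw $B$ from $\pi_Y$ and pivot $Y$ to the corresponding tableau $Y'$. With $E=[I\ \ Y]_B$ we have

$$x_j^*G(Y)^{-1}x_j=(E^{-1}x_j)^*G(Y')^{-1}(E^{-1}x_j).$$

The matrix $E$ equals $V_B$ up to column scaling. After pivoting $X$ to $B$, products with $(E^{-1}X)^*$ therefore cost $O(ws)$. Apply Theorem 4 to $Y'$, and then (3) with $E^{-1}X$ and $Y'$. By Theorem 3, all the estimates are correct with probability at least $0.8$. The coordinatewise medians of $O(\ell)$ independent trials are correct w.h.p.

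Lemma 1 and one more call to this estimator give the $\tau_i$ of the columns of $X$ within a factor 16. Using the bound 1 for the $t$ unit columns, we obtain numbers $q_i$ with

$$\tau_i\le q_i\le1,\qquad q_i>0,\qquad \sum_iq_i=O(t).$$

*The chain.* Replace each index $i$ by $\lambda$ copies. For a copy $e$ of $i$, put

$$v_e=v_i/\sqrt\lambda,\qquad q_e=q_i,\qquad u_e=v_e/\sqrt{q_e}.$$

Let $\mu$ be the volume distribution of all the $v_e$. Forgetting which copies were chosen maps $\mu$ to $\pi_X$. For a spanning set $U$ of copies, let $\mu_U$ be the volume distribution of $(u_e)_{e\in U}$.

From a basis $S$, one step of the chain is as follows. Form $R$ by including each copy $e$ independently with probability $q_e$. Set $U=S\cup R$ and draw the next state from $\mu_U$.

If $S$ has law $\mu$, the pair $(S,U)$ has probability

$$\mu(S)\prod_{e\in U\setminus S}q_e\prod_{e\notin U}(1-q_e).$$

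For fixed $U$ this is proportional to $\mu(S)/\prod_{e\in S}q_e$, hence to $\mu_U(S)$. So $\mu$ is stationary.

*Convergence.* Since $u_eu_e^*\preceq VV^*/\lambda$, (F1) shows that w.h.p.

$$\sum_{e\in R}u_eu_e^*\succeq\tfrac12VV^*. \tag{5}$$

Fix such an $R$. Let $U\supset R$ and $e\in U\setminus R$. By Cauchy–Binet and the determinant formula for a rank-one change, a set drawn from $\mu_U$ contains $e$ with probability

$$u_e^*\Big(\sum_{e'\in U}u_{e'}u_{e'}^*\Big)^{-1}u_e\le\frac2\lambda .$$

Conditioning on the opposite event gives $\mu_{U\setminus\{e\}}$. Let $\mathcal W$ be the transportation distance for the metric $|S\setminus S'|$. By (F4), $\mathcal W(\mu_U,\mu_{U\setminus\{e\}})\le2/\lambda$.

Now run the chain from two states $S,S'$ at distance $r$, with the same $R$. The sets $S\cup R$ and $S'\cup R$ are joined by at most $2r$ insertions and deletions, through supersets of $R$. If (5) holds, the next states can thus be coupled at expected distance at most $4r/\lambda\le r/2$. Otherwise their distance is at most $t$.

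The failure probability of (5) does not depend on the state. After $O(\ell)$ steps from any start, the transportation distance to $\mu$ is therefore at most $n^{-c}$. So is the total variation distance.

*Cost.* Start from one copy of each unit column. To draw from $\mu_U$, pivot $X$ to the basis underlying $S$ and delete the columns with no copy in $U$. Rescale so that an index $i$ with $c_i$ copies in $U$ has vector $v_i\sqrt{c_i/(\lambda q_i)}$. The result is a member of $\mathcal F$, w.h.p. of size $O(t\ell)$. Draw a basis from its volume distribution, and choose uniformly a copy in $U$ of each index drawn.

The chain uses $O(\ell)$ draws and the estimation uses $O(\ell^3)$. Each is accompanied by at most $ws\Phi$ other operations. ∎

### 4.2 General tableaux

We use a block version of the basis exchange walk. The idea that a first sweep removes the dependence on the starting basis comes from [2].

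**Proof of Theorem 2.** Let $T\in\mathcal F$ have size $s$ and $p\ge1$ rows. If $s\le k$, form $T$ explicitly and decide the indices one at a time from their conditional inclusion probabilities. This is exact and costs $wsk^{O(1)}$.

Otherwise put $t=\min\{p,\lceil s/k\rceil\}$, so that $t/p\ge1/k$. Let $M$ be a large constant multiple of $k\ell$, and repeat the following step $2M$ times.

1. Choose a uniformly random $t$-subset $F$ of the current basis $B$. Let $X$ consist of the rows $F$ of the current tableau.
2. Draw $F'$ from $\pi_X$ by Lemma 3.
3. Pivot to $(B\setminus F)\cup F'$.

Suppose first that the draws are exact. The new basis then has law $\pi_T$ conditioned on containing $B\setminus F$. By (F5) and the data processing inequality, each step multiplies the relative entropy to $\pi_T$ by at most $1-1/k$.

The initial relative entropy has no bound in terms of $n$, but the first $M$ steps supply one. Let $u$ lie in the kernel of $[I\ \ T]$, which pivoting preserves. In one step, let $N$ and $N'$ be the old and new nonbasic sets. The restriction $u_{F\cup N}$ lies in the kernel of $[I\ \ X]$. Theorem 3, applied to $X$ with $K$ a power of $n$, gives w.h.p.

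$$\|u_{F\cup N}\|\le\Gamma\,\|u_{N'}\|\quad\text{for all such }u,\qquad\Gamma=n^{O(1)}. \tag{6}$$

A basic index is put in $F$ with probability at least $1/k$. W.h.p., then, every index belongs to $F\cup N$ in at least one of the first $M$ steps. Chaining (6) gives $|u_i|\le\Gamma^M\|u_N\|$ for all $i$, where $N$ is now the nonbasic set after step $M$.

The tableau $T'$ at that moment satisfies $u_B=-T'u_N$ with $u_N$ arbitrary, so $\|T'\|\le n\Gamma^M$. Hence

$$\ln\frac1{\pi_T(B)}=\ln\det G(T')=O(nM\ell)\le n^3 .$$

Condition on this basis. After the other $M$ steps the relative entropy is at most $n^3e^{-M/k}$. Pinsker's inequality gives the required total variation bound.

Finally, make the draws needed by Lemma 3 recursively. There are $O(k\ell^4)$ of them, on matrices of size $s'=O(s\ell^2/k)$. If $ws\,\psi(s)$ is the cost, then

$$\psi(s)\le O(\ell^6)\,\psi(s')+\Phi .$$

The depth is $O(\ln n/\ln k)$, so $\psi(n)=\Phi$. The recursion tree has at most $n\Phi\le n^2$ nodes, and total variation errors add over these nodes. A large enough $c$ absorbs this factor. ∎

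**Proof of Theorem 1.** Compute $x^0$, supported on $B_0$, with $Ax^0=g$. Draw $B$ by Theorem 2, and let $T$ be the tableau (2). The matrix $\hat A=[I\ \ T]$ has the same row space as $A\Theta^{1/2}$. Put

$$\hat f=\Theta^{1/2}f,\qquad r=\hat A(\hat f-D^{1/2}x^0),\qquad u^\star=G(T)^{-1}r .$$

Then (1) gives $\hat A^*u^\star=\Theta^{1/2}A^*y^\star$ and $D^{1/2}x^\star=\hat f-\hat A^*u^\star$.

Build a preconditioner by Theorem 4, with $s=5n$. Compute $u=Z'r$ by (F3), with $\delta=\varepsilon/(24n)$, and let $\varrho=r-G(T)u$. Accept $u$ if

$$\|\varrho\|\le\tfrac\varepsilon2\|\hat A^*u\|, \tag{7}$$

and otherwise draw a new basis.

With probability at least $0.8$, $T$ is $5n$-bounded and the preconditioner is correct. In that case $\|\hat A^*(u-u^\star)\|\le\delta\|\hat A^*u^\star\|$ and $\|\hat A\|\le6n$, which imply (7). The expected number of trials is therefore constant.

For an accepted $u$, define

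$$D^{1/2}x=\hat f-\hat A^*u-\begin{pmatrix}\varrho\\0\end{pmatrix},\qquad A^*y=D^{1/2}\hat A^*u .$$

The second system is consistent, so one solve with $A_{B_0}^*$ gives $y$. The first gives $\hat AD^{1/2}(x-x^0)=0$, that is, $Ax=g$. Moreover

$$D^{1/2}(x-x^\star)+\hat A^*(u-u^\star)=-\begin{pmatrix}\varrho\\0\end{pmatrix}.$$

The two terms on the left are orthogonal, so the squared error in the theorem equals $\|\varrho\|^2$. In particular $\|\hat A^*u\|\le\|\hat A^*u^\star\|+\|\varrho\|$. Together with (7), this yields $\|\varrho\|\le\varepsilon\|A^*y^\star\|_\Theta$. ∎

## 5 Applications

### 5.1 Polynomial least squares in the complex plane

**Corollary 1.** Let $z_1,\dots,z_n\in\mathbb C$ be distinct, and let $\theta_j>0$, $f_j\in\mathbb C$ and $1\le m\le n$. Let $p^\star$ minimize $\sum_j\theta_j|p(z_j)-f_j|^2$ over polynomials of degree less than $m$. For $0<\varepsilon\le 1/2$, in $n\Phi\log(1/\varepsilon)$ expected operations one can compute the coefficients of a polynomial $p$ of degree less than $m$ with

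$$\sum_j\theta_j|p(z_j)-p^\star(z_j)|^2\le\varepsilon^2\sum_j\theta_j|p^\star(z_j)|^2 .$$

In $n\Phi$ operations one can also draw, up to total variation distance $n^{-c}$ for any fixed $c$, an $m$-set $B$ with probability proportional to

$$\prod_{j\in B}\theta_j\prod_{i<j\text{ in }B}|z_i-z_j|^2 .$$

**Proof.** Let $\mathcal F$ consist of the matrices

$$T_{ij}=\frac{\alpha_i\beta_j}{\zeta_j-\zeta_i}\qquad(i\in B,\ j\in N),$$

with distinct nodes $\zeta$ and nonzero $\alpha_i,\beta_j$, stored by these parameters. Submatrices are immediate. Products cost $O(s\log^2s)$ by fast summation of fractions and multipoint evaluation [17].

For pivoting, let $\omega(\zeta)=\prod_{i\in B}(\zeta-\zeta_i)$. Consider the matrix with columns $\gamma_j(1,\zeta_j,\dots,\zeta_j^{|B|-1})^T$. By Lagrange interpolation, its tableau for $B$ has the above form with

$$\alpha_i=\frac1{\gamma_i\,\omega'(\zeta_i)},\qquad\beta_j=\gamma_j\,\omega(\zeta_j). \tag{8}$$

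Given $T$, solve (8) for $\gamma$, and then evaluate (8) for the new basis. This also costs $O(s\log^2s)$. Thus $\mathcal F$ has cost $O(\log^2n)$.

Apply Theorems 1 and 2 with $A_{ij}=\bar z_j^{\,i-1}$, $\Theta=\operatorname{diag}(\theta_j)$ and $g=0$. Then $y^\star$ holds the coefficients of $p^\star$. The only basis solve needed is one fast interpolation. ∎

### 5.2 Generalized networks

**Corollary 2.** Let $A$ be real or complex with at most two nonzeros per column, and let a basis be given. Then Theorems 1 and 2 hold with $w=O(1)$, and the basis solves cost $O(n)$.

**Proof.** Store a tableau as such a matrix together with a basis. Regard rows as vertices and nonzero columns as edges or loops. Each component of a basis has as many edges as vertices. Eliminating leaves reduces it to a cycle or a loop, so basis solves and tableau products take linear time. Pivoting and deleting nonbasic columns are immediate.

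It remains to delete a set $F\subset B$ of rows from the tableau. The left null space of $A_F$ has one basis vector for each tree component of $F$, isolated vertices included. These vectors have disjoint supports and are found in linear time. Let $L$ have them as rows. Then $LA$ has at most two nonzeros per column, and $LA_{B\setminus F}$ is nonsingular. From $A_N=A_BT$ we get

$$LA_N=(LA_{B\setminus F})\,T_{B\setminus F,N}.$$

So $LA$ without the columns $F$ is the required stored form. ∎

Compared with [11], the factor $\Phi$ is larger than a power of $\log n$, but no condition number appears.

### 5.3 Nonseparable problems

For nonzero $Q$, the hypothesis is placed on the $n$-dimensional subspace

$$\mathcal M=\{(x,\ Qx+A^*y):\ Ax=0\}.$$

**Corollary 3.** Let $Q\succeq0$. Suppose that, after ordering the $2n$ coordinates, $\mathcal M=\ker[I\ \ T]$ for a given member $T$ of a family of cost $w$ up to size $2n$. For any positive diagonal $D$ and $0<\varepsilon\le 1/2$, one can find $(x,v)\in\mathcal M$ with

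$$\|Dx+v-f\|_\Theta\le\varepsilon\|f\|_\Theta$$

in $wn\Phi\log(1/\varepsilon)$ expected operations. The left side is the residual of (1) for $g=0$.

**Proof.** Use the coordinates $\hat x=D^{1/2}x$ and $\hat v=\Theta^{1/2}v$, and let $\Pi$ be the orthogonal projector onto $\mathcal M$ in these coordinates. On $\mathcal M$ we have $\hat x^*\hat v=x^*Qx\ge0$. The map $\Sigma(\hat x,\hat v)=\hat x+\hat v$, restricted to $\mathcal M$, is therefore bijective with singular values in $[1,\sqrt2]$. Its adjoint is $\Sigma^*r=\Pi(r,r)$.

Let $r$ be the current scaled residual. Adding $\frac23\Pi(r,r)$ to the iterate leaves a residual of norm at most $\|r\|/3$. Apply Theorem 1 to the Jacobian $[I\ \ T]$ and the diagonal matrix $\operatorname{diag}(D,\Theta)$, with accuracy $1/8$. It returns a point of $\mathcal M$ within $\sqrt2\|r\|/8$ of $\Pi(r,r)$. This error adds at most $\|r\|/6$ to the residual, so every step halves it. ∎

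For example, take no constraints and $Q_{ij}=1/(z_i+\bar z_j)$, with distinct $z_i$ in the open right half-plane. Then $T=-Q$ lies in the family of Section 5.1. Systems in $Q+D$ are thus solved in almost linear time for every positive diagonal $D$.

## 6 Conclusions

For Jacobians whose tableaux can be multiplied, restricted and pivoted quickly, a constraint preconditioner can be built and applied almost as quickly, whatever the scaling. The reason is the bound $\sigma_j=O(n/j)$ for a volume-sampled tableau. It allows a fraction of about $1/k$ of the rows and columns to be kept at the price of about $k$ iterations, and these two factors cancel in a recursion.

The results do not give almost linear time for all sparse Jacobians, since dropping rows of a tableau can destroy sparsity. The operation counts assume exact arithmetic. We have neither analyzed rounding errors nor run numerical experiments. Whether $\Phi$ can be replaced by a power of $\log n$ remains open.
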